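# Multigrid Methods for Discrete Sobolev Spaces of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator preconditioning requires fast realizations of powers $A^s$ of a finite element operator. Classical multilevel methods provide them only in a bounded range of $s$. We remove this restriction for symmetric, uniformly elliptic scalar operators with bounded measurable coefficients, discretized on quasi-uniform meshes of $d$-dimensional polyhedral domains, surfaces or networks. For every $m$ and $\varepsilon$, one hierarchy of operator-dependent spaces yields approximations of all powers with $|s|\le m$, with relative error $\varepsilon$ on a range of discrete Sobolev norms that grows with $m$. On smooth data the error is of arbitrarily high order in the mesh size. The result extends to a class of symbols that contains inverses of positive sums of powers and the heat semigroup. With $N$ unknowns, storage and application cost $O(N\log^{9d}(1/\varepsilon))$, with no factor $\log N$. The setup is randomized and has nearly linear cost. The main step is to show that the local approximation spaces required at any fixed order have bounded dimension on average.

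## 1. Introduction

Block preconditioners for coupled problems are built from Riesz maps, many of which are functions of an elliptic operator. Let $A$ be a finite element discretization of $I-\Delta$ on a domain or an interface $\Gamma$, with mesh size $h$ and $N$ unknowns. Two typical blocks are
$$
cI+A^{\pm1/2}\qquad\text{and}\qquad I+cA^{s},\quad s\ge2 .
$$
The first belongs to a Lagrange multiplier on an interface. The second arises in distributed optimal control when $s=2$, and in regression with Whittle–Matérn priors for general $s$. One would like to invert such blocks approximately in $O(N)$ operations, uniformly in $c$.

Bærland, Kuchta and Mardal [5] precondition $A^s$, $0\le s\le1$, by an additive multigrid operator $B^s$. They reach negative powers through products $B^sAB^s$. Spectral equivalence does not pass to products, so they assume that $B^s$ also acts like $A^{-s}$ on shifted spaces:
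$$
\|B^su\|_{\beta+s,h}\simeq\|u\|_{\beta-s,h},\qquad\text{where }\|u\|_{t,h}=\|A^{t/2}u\|. \tag{1.1}
$$
This suggests a more basic question. Can the group $(A^s)_{s\in\mathbb R}$, acting on the discrete Sobolev scale, be realized at linear cost at every order?

Multilevel norms based on standard finite element spaces represent $H^s$ for $|s|<3/2$ [11]. Later work treats negative orders and locally refined meshes within this range [4, 9, 17, 29]. The case $s=2$ was studied in [10] by means of elliptic regularity. The difficulty beyond $|s|=1$ is that $\|\cdot\|_{s,h}$ depends on the fine structure of the coefficients and the boundary, and for large $s$ also on the mesh.

Other methods need no regularity but carry logarithmic factors. Rational approximations [7, 18] use a number of shifted solves that grows with $\log(1/h)$. For measurable coefficients, the cost bounds for hierarchical matrices [6, 8] and operator-adapted bases [21, 24] contain powers of $\log N$. The sparse factorization of Green's matrices in [26] has $O(N\log^d(N/\varepsilon))$ entries.

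We answer the question affirmatively for symmetric, uniformly elliptic scalar operators with measurable coefficients on quasi-uniform meshes. Let $\lambda_J\simeq h^{-2}$ bound the spectrum of $A$, and fix any integer $m\ge1$. For all $|s|\le m$ we construct symmetric operators $B^s$, on one hierarchy of spaces, such that
$$
-\varepsilon\lambda_J^{-s}(A/\lambda_J)^{2m}\le B^s-A^{-s}\le\varepsilon\lambda_J^{-s}(A/\lambda_J)^{2m}. \tag{1.2}
$$
For fixed $m$ and $\varepsilon$, each $B^s$ is stored and applied in $O(N)$ operations. Estimate (1.2) gives (1.1) for these new operators, with constants $1\pm\varepsilon$, whenever $|s|,|\beta|\le m$. It also shows that the relative error decays like a high power of $h^2\lambda$ at frequency $\lambda$. Theorem 5.1 is the corresponding result for general symbols. It covers both blocks above, uniformly in $c$. It also evaluates $e^{-tA}$ for $t\ge h$ to any prescribed algebraic accuracy in $h$, at linear cost and for arbitrary data.

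The method splits a function of $A$ into frequency bands. Each band is represented on aggregates of the matching size, with accuracy increasing towards the coarse levels, as in variable order panel clustering [25]. The local spaces are optimal in the sense of $n$-widths, as in [3].

The obstacle is that a small aggregate must represent functions from *all* coarser levels, to increasing accuracy, with a bounded number of unknowns. For smooth functions, polynomials would do this. We prove that substitutes exist at every order, with dimension bounded in the mean square. At a typical point, all but boundedly many levels behave like a constant coefficient problem, and only the exceptional levels add unknowns.

The proof uses the subadditive energies of Dal Maso and Modica [14]. The principle that a small additivity defect forces homogenization comes from quantitative stochastic homogenization; see [1]. We combine it with a Carleson packing argument in the style of [15], oscillating test functions [22], the compactness method of [2], and a three-ball argument related to [27].

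Our constants depend on $m$, the ellipticity, the geometry, the polynomial degree and the mesh regularity. They come partly from compactness and are not explicit. The setup costs $N$ times a power of $\log(N/\varepsilon)$. The results are complexity bounds, and we report no numerical experiments.

Section 2 fixes the setting and proves two locality estimates. Section 3 analyzes an abstract multilevel operator. Section 4 bounds the local dimensions, and Section 5 constructs the preconditioners. Section 6 treats their application and setup.

## 2. Notation and preliminaries

Let $\Gamma\subset[0,1)^n$ be a finite union of *faces*. A face is the closure of a bounded Lipschitz polyhedral domain in a $d$-dimensional affine subspace, where $1\le d\le n$. We assume that the relative interior of a face meets no other face. We write $\Gamma(x,r)=\{y\in\Gamma:|y-x|<r\}$.

Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform simplicial mesh of $\Gamma$, with each simplex contained in a face. No mesh hierarchy is assumed. Let $V_h\neq\{0\}$ be the continuous Lagrange space of a fixed degree, with nodal interpolant $I_h$. Homogeneous Dirichlet conditions may be imposed at any nodes on the boundaries of the faces. Then $N=\dim V_h\simeq h^{-d}$. Set
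$$
(u,v)=\int_\Gamma\rho\,uv,\qquad a(u,v)=\int_\Gamma\kappa\nabla u\cdot\nabla v+c_0uv .
$$
The coefficients are measurable, and $\kappa$ is a symmetric $d\times d$ matrix on each face. For some $\alpha\in(0,1]$ we assume
$$
\alpha\le\rho\le\alpha^{-1},\qquad\alpha I\le\kappa\le\alpha^{-1}I,\qquad0\le c_0\le\alpha^{-1},\qquad a(v,v)\ge\alpha(v,v)\ \text{ on }V_h .
$$
By pull-back, this includes triangulated surfaces that are piecewise affine, uniformly bi-Lipschitz images of $\mathcal T_h$.

The norm of $(\cdot,\cdot)$ is $\|\cdot\|$, its restriction to a set $E$ is $\|\cdot\|_E$, and $*$ denotes the adjoint. Multiplication by the indicator of $E$ is written $1_E$. Constants $C,c>0$ may depend on $\Gamma$, $\alpha$, the degree, the mesh regularity, and the fixed parameters $m,\Lambda,p$ below. They do not depend on $h$, the level, or the tolerances $\varepsilon,\delta,\tau$.

### 2.1. Discrete Sobolev spaces and symbols

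Define $A:V_h\to V_h$ by $(Au,v)=a(u,v)$, and let $\|u\|_{t,h}=\|A^{t/2}u\|$ for $t\in\mathbb R$. Functions of $A$ are extended by zero on the orthogonal complement of $V_h$ in $L^2(\Gamma)$.

Put $\lambda_k=4^k$. By the inverse inequality, we can fix $J\ge1$ with $2^{-J}\simeq h$ such that the spectrum of $A$ lies in $[\alpha,\lambda_J]$. We write $\hat A=A/\lambda_J$.

A *weight of order $m$* is a positive function on $(0,\infty)$ satisfying
$$
w(\lambda)\le w(\lambda')\max(\lambda/\lambda',\lambda'/\lambda)^m\qquad\text{for all }\lambda,\lambda'>0 .
$$
A smooth real function $f$ is an *$(m,\Lambda)$-symbol* with such a weight $w$ if
$$
|\lambda^if^{(i)}(\lambda)|\le\Lambda^{i+1}(i!)^2\,w(\lambda),\qquad\lambda>0,\quad i\ge0. \tag{2.1}
$$

Let $\mathcal G(\Lambda)$ consist of the smooth real functions $\phi$ on $\mathbb R$ that vanish on $[2,\infty)$ and satisfy $|\phi^{(i)}|\le\Lambda^{i+1}(i!)^2$ for all $i\ge0$. We use three standard facts about such Gevrey bounds. They are preserved, with a new $\Lambda$, by products and by analytic substitutions on compact sets. They allow cutoff functions. For compactly supported functions they imply the Fourier decay $Ce^{-c\sqrt{|t|}}$.

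Fix a nonincreasing $g$ of this class with $g=1$ on $(-\infty,1]$. Set $g_k(\lambda)=g(\lambda/\lambda_k)$ for $k\ge0$, and $g_k=0$ for $k<0$. Then $g_kg_j=g_j$ for $j<k$, and $g_J(A)=I$ on $V_h$.

### 2.2. Locality

The first estimate is of Combes–Thomas type [13].

**Lemma 2.1.** *For $\phi\in\mathcal G(\Lambda)$, $0\le k\le J+1$ and measurable $E,E'\subset\Gamma$,*
$$
\|1_E\,\phi(A/\lambda_k)\,1_{E'}\|\le C\exp\Big(-c\sqrt{2^k\operatorname{dist}(E,E')}\Big).
$$

*Proof.* Let $r=2^{-k}$, so that $ch\le r\le1$. Put $S=(I+r^2A)^{-1}$ and $\vartheta=\beta\operatorname{dist}(\cdot,E')/r$, with $0<\beta\le1$. Test the equation for $u=Sv$ with $I_h(e^{2\vartheta}u)$.

On an element $T$, the test function equals $e^{2\vartheta_T}(u+z_T)$, where $\vartheta_T$ is a value of $\vartheta$ on $T$. The nodal values of $z_T$ are at most $C\beta h/r$ times those of $u$ in modulus. Hence $\|z_T\|_T+r\|\nabla z_T\|_T\le C\beta\|u\|_T$. With $a_T$ the contribution of $T$ to $a$, we get
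$$
(1-C\beta)\sum_Te^{2\vartheta_T}\big(\|u\|_T^2+r^2a_T(u,u)\big)\le C\sum_Te^{2\vartheta_T}\|v\|_T\|u\|_T .
$$
For a small fixed $\beta$ this gives $\|e^\vartheta Se^{-\vartheta}\|\le C_0$. Let $D=\operatorname{dist}(E,E')/r$. Since $S$ is self-adjoint,
$$
\|1_Ee^{itS}1_{E'}\|\le\min\big(1,e^{C_0|t|-\beta D}\big).
$$
We have $\phi(r^2A)=\tilde\phi(S)$, where $\tilde\phi(y)=\phi(1/y-1)g(y)$ for $y>0$ and $\tilde\phi(y)=0$ otherwise. This is a Gevrey function supported in $[1/3,2]$. Write $\tilde\phi(S)$ as a Fourier integral and split the integral at $|t|=\beta D/(2C_0)$. ∎

**Lemma 2.2.** *Let $0\le k\le J$, $x\in\Gamma$, $L\ge1$ and $0<\tau\le1/2$. Then $1_{\Gamma(x,L2^{-k})}g_k(A)$ is within $\tau$, in operator norm, of an operator of rank at most $C(L+\log^3(1/\tau))^d$.*

*Proof.* Let $r=2^{-k}$. Partition each face by a grid of cubes of side $\sigma r$. Let $\pi$ be the orthogonal projection onto the corresponding piecewise constants. Sobolev extension from each face and Poincaré's inequality on the cubes give $\|v-\pi v\|\le C\sigma r\|A^{1/2}v\|$ on $V_h$.

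We can therefore fix $\sigma\le1$ so that $S=(I-\pi)g_{k+1}(A)$ has norm at most $1/2$. Iterating the identity $g_k(A)=Sg_k(A)+\pi g_k(A)$ yields
$$
g_k(A)=\sum_{i<\nu}S^i\pi g_k(A)+S^\nu g_k(A).
$$
The operator $S$ inherits the decay in Lemma 2.1. For the sets $E_i=\Gamma(x,(L+iD)r)$ we thus have $\|1_{E_i}S1_{\Gamma\setminus E_{i+1}}\|\le Ce^{-c\sqrt D}$. Inserting these cutoffs successively gives
$$
\Big\|1_{E_0}g_k(A)-\Big(\sum_{i<\nu}1_{E_0}S^i\Big)1_{E_\nu}\pi g_k(A)\Big\|\le2^{-\nu}+C\nu^2e^{-c\sqrt D}.
$$
The rank of $1_{E_\nu}\pi$ is at most $C(L+\nu D)^d$. Take $\nu\simeq\log(1/\tau)$ and $D\simeq\log^2(1/\tau)$, with sufficiently large constants. ∎

## 3. Abstract multilevel theory

Suppose that each frequency band of $f(A)$ has been approximated. Simply adding the approximations does not give (1.2), because an error on a fine level need not be small on smooth functions. We therefore let the coarse levels remove the smooth part of the input first. This section uses only that the spectrum of $A$ lies in $[\alpha,\lambda_J]$.

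Fix an integer $m\ge1$, a weight $w$ of order $m$, and $0<\delta\le1/2$. Define
$$
\mu=6m+1,\qquad\varepsilon_k=\delta\,2^{-\mu(J-k)},\qquad0\le k\le J. \tag{3.1}
$$
We assume that $f=\sum_{k=0}^Jf_k$ on the spectrum of $A$, with real functions satisfying
$$
|f_k|\le C_1w(\lambda_k),\qquad f_k\,g_{k-2}=0. \tag{A.1}
$$
We also assume that there are symmetric operators $G_k,R_k$ on $V_h$ with
$$
\|G_k-g_k(A)\|\le C_1\varepsilon_k,\qquad\|R_k-f_k(A)\|\le C_1\varepsilon_kw(\lambda_k). \tag{A.2}
$$
Set $Z_{-2}=Z_{-1}=I$ and $Z_k=(I-G_k)Z_{k-1}$. The multilevel operator is
$$
B_f=\sum_{k=0}^JZ_{k-2}^*R_kZ_{k-2}. \tag{3.2}
$$

**Theorem 3.1.** *Under (A.1) and (A.2), there is $C=C(m,\alpha,C_1)$ such that*
$$
\|\hat A^{-m}(B_f-f(A))\hat A^{-m}\|\le C\delta\,w(\lambda_J).
$$

*Proof.* Let $z_k=I-g_k(A)$ and $D_k=Z_k-z_k$. Since $z_kz_{k-1}=z_k$,
$$
D_k=(I-G_k)D_{k-1}-(G_k-g_k(A))z_{k-1}.
$$
Consequently,
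$$
D_k=-\sum_{i=0}^k(I-G_k)\cdots(I-G_{i+1})\,(G_i-g_i(A))\,z_{i-1}.
$$
All products of factors $I-G_i$ appearing here, and all $Z_k$, are uniformly bounded. Indeed, $\|I-G_i\|\le1+C_1\varepsilon_i$ and $\sum_i\varepsilon_i\le1$.

Let $P_0$ be the spectral projection of $A$ for $[\alpha,1]$, and $P_j$ the one for $(\lambda_{j-1},\lambda_j]$, $1\le j\le J$. Then $z_iP_j=0$ for $i\ge j$. It follows that
$$
\|D_k\|\le C\varepsilon_k,\qquad\|Z_kP_j\|=\|D_kP_j\|\le C\varepsilon_j\quad\text{for }j\le k. \tag{3.3}
$$

Consider the symmetric operator $E_k=Z_{k-2}^*R_kZ_{k-2}-f_k(A)$. By (A.1), $f_k(A)=z_{k-2}f_k(A)z_{k-2}$. Hence (A.2) and (3.3) give $\|E_k\|\le C\varepsilon_kw(\lambda_k)$. If $j\le k-2$, then $f_k(A)P_j=0$, and (3.3) gives $\|E_kP_j\|\le C\varepsilon_jw(\lambda_k)$. Using symmetry and $\varepsilon_k=2^\mu\varepsilon_{k-1}$, we conclude that
$$
\|P_iE_kP_j\|\le C\varepsilon_l\,w(\lambda_k),\qquad l=\min(i,j,k).
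$$
Each of $\|\hat A^{-m}P_i\|$, $\|\hat A^{-m}P_j\|$ and $w(\lambda_k)/w(\lambda_J)$ is at most $C4^{m(J-l)}$. At most $3(J-l+1)^2$ triples have minimum $l$. The norm in the theorem is therefore bounded by
$$
C\delta\,w(\lambda_J)\sum_{l=0}^J(J-l+1)^2\,2^{(6m-\mu)(J-l)}\le C\delta\,w(\lambda_J).\qquad∎
$$

## 4. Local approximation spaces

We need small nested spaces in which (A.2) can be satisfied. We first count the levels at which $A$ may differ appreciably from a constant coefficient operator. We then show that this count controls the local dimension.

### 4.1. Regular levels

Identify the relative interior $\Omega$ of a face with a domain in $\mathbb R^d$. For a cube $D$ with $\overline D\subset\Omega$, let $V_h(D)$ consist of the functions in $V_h$ supported in $\overline D$. Let $\rho_D$ be the mean of $\rho$ on $D$. Define the symmetric matrix $\kappa_D$ by
$$
\xi\cdot\kappa_D\xi=\min_{v\in V_h(D)}\frac1{|D|}\int_D\kappa(\xi+\nabla v)\cdot(\xi+\nabla v). \tag{4.1}
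$$
Since $\nabla v$ has mean zero, $\alpha I\le\kappa_D\le\alpha^{-1}I$. For the minimizer, the Euler–Lagrange equation and polarization show that the flux $\kappa(\xi+\nabla v)$ has mean $\kappa_D\xi$.

Fix an integer $\ell\ge1$. Bisect $D$ repeatedly, $2\ell$ times, and let $\operatorname{avg}$ denote the average over the resulting $2^{2d\ell}$ cubes $D'$. Adding their minimizers gives $\kappa_D\le\operatorname{avg}\kappa_{D'}$. With the Frobenius norm, put
$$
e(D)=|\kappa_D|^2+\rho_D^2,\qquad\Delta(D)=\operatorname{avg}e(D')-e(D).
$$
Expanding the squares and using $\kappa_D\ge\alpha I$, we find
$$
\Delta(D)\ge\operatorname{avg}\big(|\kappa_{D'}-\kappa_D|^2+|\rho_{D'}-\rho_D|^2\big)+2\alpha\operatorname{tr}(\operatorname{avg}\kappa_{D'}-\kappa_D)\ge0. \tag{4.2}
$$
Call $D$ *bad* if $\Delta(D)>2^{-4d\ell}$.

We use the $2^d$ shifted dyadic grids
$$
\big\{2^{-j}\big([0,1)^d+z+(-1)^jt\big):j\in\mathbb Z,\ z\in\mathbb Z^d\big\},\qquad t\in\{0,1/3\}^d .
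$$
Each grid is nested. For every $x$ and $j$, one of them has a cube of side $2^{-j}$ containing the open ball of radius $2^{-j}/6$ about $x$.

A level $k\in\{0,\dots,J\}$ is *$\ell$-regular at $x\in\Omega$* if:

1. $k\le J-\ell$;
2. $\operatorname{dist}(x,\Gamma\setminus\Omega)>\sqrt d\,2^{\ell-k}$;
3. in each grid, the cube of side $2^{\ell-k}$ containing $x$ is not bad.

At boundary points of faces, no level is regular. Let $b_\ell(x)\le J+1$ be the number of levels that are not $\ell$-regular at $x$.

**Lemma 4.1.** *There is a constant $C_\ell$, independent of $h$, such that $\int_\Gamma b_\ell^2\le C_\ell$.*

*Proof.* Condition 1 excludes at most $\ell$ levels. Since the faces are polyhedral, $\operatorname{dist}(x,\Gamma\setminus\Omega)\simeq\operatorname{dist}(x,\partial\Omega)$. Condition 2 therefore excludes at most $C+\ell+|\log_2\operatorname{dist}(x,\partial\Omega)|$ levels, and this function is square integrable.

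For condition 3, fix a grid and a cube $D_0$ in it with $\overline{D_0}\subset\Omega$. Let $s_i$ be the sum of $|D|e(D)$ over the $i$th generation of subcubes of $D_0$. Then $0\le s_i\le C|D_0|$. The sum of $|D|\Delta(D)$ over the same generation is $s_{i+2\ell}-s_i$. Telescoping and using $\Delta\ge0$, we obtain
$$
\sum_{D\subset D_0,\ D\text{ bad}}|D|\le C\ell\,2^{4d\ell}|D_0|=:C_\ell'|D_0| .
$$
The maximal cubes $D_0$ with closure in $\Omega$ are disjoint, so the volumes of all bad cubes sum to at most $C_\ell'|\Omega|$. Applying the same bound inside each bad cube gives
$$
\int_\Omega\Big(\sum_{D\text{ bad}}1_D\Big)^2\le2\sum_{D_0\text{ bad}}\ \sum_{D\subset D_0,\ D\text{ bad}}|D|\le2(C_\ell')^2|\Omega| .
$$
There are finitely many grids and faces, so the lemma follows. ∎

At a regular level, low frequencies of $A$ are locally close to low frequencies in the Fourier sense.

**Lemma 4.2.** *Let $C_*=2\alpha^{-2}$. For every $\eta>0$ there is an $\ell$, depending only on $\eta$, $\Gamma$, $\alpha$, the degree and the mesh regularity, with the following property. If $k$ is $\ell$-regular at $x$, then for each $u\in L^2(\Gamma)$ there is $v\in L^2(\mathbb R^d)$ such that*
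$$
\operatorname{supp}\hat v\subset\{|\xi|\le C_*2^k\},\qquad\|v\|_{L^2(\mathbb R^d)}\le C_*\|u\|,\qquad\|g_k(A)u-v\|_{\Gamma(x,2^{-k})}\le\eta\|u\| .
$$

*Proof.* Suppose that there is a counterexample for each $\ell$. Move its face into $\mathbb R^d$, translate $x$ to $0$, and dilate by $2^k$. The operator $A/\lambda_k$ becomes an operator $A_\ell$ with coefficients $\kappa_\ell,\rho_\ell$. By conditions 1 and 2, its mesh size and its reaction coefficient tend to zero.

There is a cube $D_\ell$ of side $2^\ell$ that is not bad and contains the ball of radius $2^\ell/6$ about $0$. Its subcubes $D'$ have side $2^{-\ell}$. Pass to a subsequence with $\kappa_{D_\ell}\to\bar\kappa$ and $\rho_{D_\ell}\to\bar\rho$. By (4.2),
$$
\max_{D'}\big(|\kappa_{D'}-\bar\kappa|+|\rho_{D'}-\bar\rho|\big)\to0,\qquad\sum_{D'}|D'|(\kappa_{D'}-\kappa_{D_\ell})\to0. \tag{4.3}
$$
In particular, $\rho_\ell\to\bar\rho$ weakly-$*$ on bounded sets. Let $\bar A=-\bar\rho^{-1}\operatorname{div}\bar\kappa\nabla$ on $\mathbb R^d$.

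Write $F_\ell\rightsquigarrow F$ if $\|F_\ell\|$ is bounded and $1_{D_\ell}\rho_\ell F_\ell\rightharpoonup\bar\rho F$ in $L^2(\mathbb R^d)$. A bounded sequence that converges strongly in $L^2_{\rm loc}(\mathbb R^d)$ also converges in this sense. We claim that
$$
F_\ell\rightsquigarrow F\quad\Longrightarrow\quad(I+A_\ell)^{-1}F_\ell\to(I+\bar A)^{-1}F\quad\text{in }L^2_{\rm loc}(\mathbb R^d). \tag{4.4}
$$
We use the standard superapproximation estimate [23]. For $\varphi\in C_c^\infty(\mathbb R^d)$ and a polynomial $z$ of at most the element degree,
$$
\|\varphi z-I_h(\varphi z)\|_{H^1(T)}\le C_\varphi\operatorname{diam}(T)\,\|z\|_{H^1(T)} .
$$
It allows us to omit $I_h$ from the test functions below when passing to the limit.

Let $u_\ell=(I+A_\ell)^{-1}F_\ell$. By the energy estimate, a subsequence converges to some $u\in H^1(\mathbb R^d)$, strongly in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$. We may also assume $\kappa_\ell\nabla u_\ell\rightharpoonup\sigma$ in $L^2_{\rm loc}$. Testing with $I_h\varphi$ gives
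$$
\int\sigma\cdot\nabla\varphi=\int\bar\rho\,(F-u)\varphi. \tag{4.5}
$$

To identify $\sigma$, fix $\xi\in\mathbb R^d$. Let $v_\ell$ be the sum of the minimizers in (4.1) on the cubes $D'$, and set $z_\ell(y)=\xi\cdot y+v_\ell(y)$. The mean of $|\nabla v_\ell|^2$ on each $D'$ is bounded. Friedrichs' inequality thus gives $z_\ell\to\xi\cdot y$ in $L^2_{\rm loc}$. The flux $\kappa_\ell\nabla z_\ell$ has mean $\kappa_{D'}\xi$ on $D'$, so it converges weakly in $L^2_{\rm loc}$ to $\bar\kappa\xi$.

If $v_\ell^\circ$ is the minimizer on $D_\ell$, Galerkin orthogonality and (4.3) give
$$
\int\kappa_\ell\nabla(v_\ell-v_\ell^\circ)\cdot\nabla(v_\ell-v_\ell^\circ)=\sum_{D'}|D'|\,\xi\cdot(\kappa_{D'}-\kappa_{D_\ell})\xi\to0 .
$$
The Euler–Lagrange equation for $v_\ell^\circ$ now implies $\int\kappa_\ell\nabla z_\ell\cdot\nabla I_h(\varphi u_\ell)\to0$. Hence
$$
\lim\int\varphi\,\kappa_\ell\nabla z_\ell\cdot\nabla u_\ell=-\int u\,\bar\kappa\xi\cdot\nabla\varphi=\int\varphi\,\bar\kappa\xi\cdot\nabla u .
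$$
Next test the equation for $u_\ell$ with $I_h(\varphi z_\ell)$, and use (4.5) with the test function $(\xi\cdot y)\varphi$. This shows that the same limit equals $\int\varphi\,\sigma\cdot\xi$. Thus $\sigma=\bar\kappa\nabla u$, and (4.5) says that $u=(I+\bar A)^{-1}F$. The limit is unique, which proves (4.4).

By induction, (4.4) holds for all positive integer powers of the resolvent. On $[0,\infty)$, the function $g$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$ without constant term. Therefore $F_\ell\rightsquigarrow F$ implies $g(A_\ell)F_\ell\to g(\bar A)F$ in $L^2_{\rm loc}$.

Finally, let $F_\ell$ be the functions from the counterexamples, normalized by $\|F_\ell\|=1$. Along a subsequence, $F_\ell\rightsquigarrow F$ with $\|F\|_{L^2(\mathbb R^d)}\le\alpha^{-3/2}$. The Fourier transform of $v=g(\bar A)F$ is supported in $\{|\xi|\le\sqrt2/\alpha\}$. For large $\ell$, this $v$ has all three required properties, a contradiction. ∎

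### 4.2. Growth and dimension

The next lemma takes the place of the Bramble–Hilbert lemma. Regular levels contribute nothing to the codimension in its statement.

**Lemma 4.3.** *Let $p\ge1$ be an integer and $\gamma=2p+(d+1)/2$. There is an $\ell$, independent of $h$, with the following property. For every $x\in\Gamma$ and $r=2^{-k}$, $0\le k\le J$, there is a subspace $Y\subset V_h$ of codimension at most $C(1+b_\ell(x))$ such that*
$$
\|u\|_{\Gamma(x,R)}\le C(R/r)^\gamma\,\|(r^2A)^pu\|,\qquad u\in Y,\quad R\ge r .
$$

*Proof.* Let $\theta=2^{-q}$ and $L=q^3$. The integer $q\ge2$ and a number $\eta\le1/2$ will be chosen below. Take $\ell$ from Lemma 4.2. Until that choice is made, constants are independent of $q$ and $\eta$. For $u\in V_h$ put
$$
U(R)=\|u\|_{\Gamma(x,R)},\qquad H=\sup_{R\ge r}R^{-\gamma}U(R)<\infty,\qquad\Phi=r^{2p-\gamma}\|A^pu\| .
$$
We must find $Y$ on which $H\le C\Phi$.

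Let $0\le j\le k-q$, $R=2^{-j}$ and $u_j=1_{\Gamma(x,LR)}u$. Then $\|u_j\|\le(LR)^\gamma H$. The spectral theorem gives
$$
\|u-g_j(A)u\|\le R^{2p}\|A^pu\|\le R^\gamma\Phi .
$$
Split $u-u_j$ over the annuli $2^iLR\le|y-x|<2^{i+1}LR$, $i\ge0$. The $i$th piece has norm at most $(2^{i+1}LR)^\gamma H$. Applying Lemma 2.1 and summing, we get
$$
\|u-g_j(A)u_j\|_{\Gamma(x,R)}\le R^\gamma\big(\Phi+Ce^{-c\sqrt L}H\big). \tag{4.6}
$$
Set $\omega=\eta L^\gamma+Ce^{-c\sqrt L}$. We distinguish two cases.

*Case 1: $j$ is $\ell$-regular at $x$ and $j\le k-2q$.* Apply Lemma 4.2 to $u_j$. Let $P$ be the Taylor polynomial of degree $2p$ at $x$ of the resulting function $v$. Fourier inversion bounds the derivatives of $v$ of order $2p+1$ by $CR^{-2p-1-d/2}\|u_j\|$. Together with (4.6), this gives
$$
\|u-P\|_{\Gamma(x,tR)}\le R^\gamma\big(CL^\gamma t^{\gamma+1/2}H+\omega H+\Phi\big),\qquad0<t\le1. \tag{4.7}
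$$
These sets are flat balls, and $\gamma-1/2=2p+d/2$. By scaling,
$$
\|P\|_{\Gamma(x,\theta R)}\le C\theta^{1/2-\gamma}\|P\|_{\Gamma(x,\theta^2R)} .
$$
It follows that
$$
U(\theta R)\le\|u-P\|_{\Gamma(x,\theta R)}+C\theta^{1/2-\gamma}\big(U(\theta^2R)+\|u-P\|_{\Gamma(x,\theta^2R)}\big).
$$
Since $\theta^2R\ge r$, we have $U(\theta^2R)\le(\theta^2R)^\gamma H$. Using (4.7) with $t=\theta$ and $t=\theta^2$, we obtain
$$
(\theta R)^{-\gamma}U(\theta R)\le C\big(L^\gamma\theta^{1/2}+\theta^{-2\gamma}\omega\big)H+C\theta^{-2\gamma}\Phi. \tag{4.8}
$$

*Case 2: all other $j$.* By Lemma 2.2, $1_{\Gamma(x,R)}g_j(A)$ is within $\eta$ of an operator $T_j$ of rank at most $C\log^{3d}(1/\eta)$. Impose the condition $T_ju_j=0$, which is linear in $u$. Then (4.6) gives $U(R)\le R^\gamma(\omega H+\Phi)$, so (4.8) holds again.

Now choose $q$ large and then $\eta$ small, so that the coefficient of $H$ in (4.8) is at most $2^{-\gamma-1}$. This is possible because $q^{3\gamma}2^{-q/2}$ and $2^{2\gamma q}e^{-cq^{3/2}}$ tend to zero.

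Let $Y$ be defined by the conditions of Case 2. That case occurs at most $q+b_\ell(x)$ times, which gives the codimension bound. For $u\in Y$, inequality (4.8) covers every dyadic radius in $[r,\theta]$. Monotonicity of $U$ then yields
$$
R^{-\gamma}U(R)\le H/2+C\Phi\qquad\text{for all }R\in[r,\theta].
$$
For $R\ge\theta$ we use $U(R)\le\alpha^{-p}\|A^pu\|\le\alpha^{-p}\Phi$. Altogether $H\le H/2+C\Phi$. ∎

We now introduce aggregates. Let $\mathcal D_k$ consist of the half-open dyadic cubes in $[0,1)^n$ of side $2^{-k}$ that contain a free node. A ball of radius $L2^{-k}$, $L\ge1$, meets at most $CL^d$ of them.

For $K\in\mathcal D_k$, let $\chi_K:V_h\to V_h$ keep the nodal values in $K$ and set the others to zero. These operators are orthogonal projections for the Euclidean norm
$$
|v|^2=h^d\sum_{\text{nodes }y}v(y)^2\simeq\|v\|^2 .
$$
Let $\hat K$ be the union of the elements with a node in $K$. Since $\|\chi_Kv\|\le C\|v\|_{\hat K}$, there is an operator $T_K:L^2(\Gamma)\to\chi_KV_h$ with
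$$
\chi_K=T_K1_{\hat K}\ \text{ on }V_h,\qquad\|T_K\|\le C. \tag{4.9}
$$
For $k<J$ define
$$
X_K=\chi_K\,g_{k+1}(A)\,(A/\lambda_k)^{-p}.
$$
Let $n_K(\tau)$ be the number of its singular values, in the Euclidean norm, that exceed $\tau$.

**Theorem 4.1.** *For every integer $p\ge1$, all $0\le k<J$ and all $0<\tau\le1/2$,*
$$
\sum_{K\in\mathcal D_k}n_K(\tau)^2\le C\,2^{kd}\log^{6d}(1/\tau),\qquad\max_{K\in\mathcal D_k}n_K(\tau)\le C\big(J+\log^{3d}(1/\tau)\big).
$$

*Proof.* Let $r=2^{-k}$, and let $x\in\Gamma$ satisfy $\operatorname{dist}(x,K)\le r$. Then $\hat K\subset E:=\Gamma(x,Cr)$. Take $Y$ from Lemma 4.3, and let $u\in Y$ satisfy $\|(r^2A)^pu\|\le1$.

Put $u'=1_{\Gamma(x,Lr)}u$, where $L$ is a large multiple of $\log^2(1/\tau)$. Lemma 4.3 and the summation over annuli used for (4.6) give
$$
\|g_{k+1}(A)(u-u')\|_E\le\tau,\qquad\|u'\|\le CL^\gamma .
$$
Apply Lemma 2.2 to $1_Eg_{k+1}(A)$ with tolerance $\tau L^{-\gamma}$, and use (4.9). It follows that the restriction of $X_K$ to $A^pY$ is within $C\tau$ of an operator of rank at most $C\log^{3d}(1/\tau)$.

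Restoring the orthogonal complement of $A^pY$ increases the rank by at most $\operatorname{codim}Y$. After replacing $\tau$ by $\tau/C$, we obtain
$$
n_K(\tau)\le C\big(b_\ell(x)+\log^{3d}(1/\tau)\big).
$$
This proves the second estimate. The permitted points $x$ form a set of measure at least $c2^{-kd}$, and these sets have bounded overlap as $K$ varies. Square the inequality, average over $x$, and sum over $K$. Lemma 4.1 gives the first estimate. ∎

## 5. Preconditioners of every order

Let $\mu$ and $\varepsilon_k$ be as in (3.1), and put $p=\mu+d$. For $K\in\mathcal D_k$, $k<J$, choose $W_K\subset\chi_KV_h$ such that
$$
\min_{z\in W_K}|X_Kv-z|\le\varepsilon_k^2|v|\quad\text{for all }v\in V_h,\qquad\dim W_K\le n_K(\varepsilon_k^2/16). \tag{5.1}
$$
The leading left singular vectors of $X_K$ span such a space. The factor $16$ leaves room for the inexact computation in Section 6.

We make the spaces nested by projection. Start from $V_J=V_h$, with $V_K=\chi_KV_h$ for $K\in\mathcal D_J$. Denote the Euclidean projection onto $V_k$ by $\Pi_k$, and define successively
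$$
V_K=\Pi_{k+1}W_K,\qquad V_k=\bigoplus_{K\in\mathcal D_k}V_K,\qquad k=J-1,\dots,0 .
$$
By induction, $V_K\subset\chi_KV_h$, and $\Pi_k$ commutes with $\chi_K$ for every $K\in\mathcal D_j$, $j\le k$. Moreover, $V_0\subset V_1\subset\dots\subset V_J$.

Let $L_k=\log_2(1/\varepsilon_k)$. For $K,K'\in\mathcal D_k$, write $K\sim K'$ if $\operatorname{dist}(K,K')\le L_k^3\,2^{-k}$. The compression of a symmetric operator $F$ on $V_h$ to level $k$ is the symmetric operator
$$
[F]_k=\sum_{K\sim K'}\Pi_k\chi_K\,F\,\chi_{K'}^*\Pi_k^* .
$$
It has range in $V_k$ and depends on its argument only through the inner products with $V_k$.

**Lemma 5.1.** *If $\phi\in\mathcal G(\Lambda)$, $0\le k\le J$ and $F=\phi(A/\lambda_k)$, then $\|F-[F]_k\|\le C\varepsilon_k$.*

*Proof.* Let $u=Fv$ and $K\in\mathcal D_k$. For $k\le j<J$ we have
$$
g_{j+1}(A)u=u,\qquad\|(A/\lambda_j)^pu\|\le C4^{-p(j-k)}\|v\| .
$$
Thus $\chi_{K'}u=X_{K'}(A/\lambda_j)^pu$ for $K'\in\mathcal D_j$. At most $C2^{d(j-k)}$ such cubes lie in $K$. By (5.1), there is $z$ in the sum of their spaces $W_{K'}$ with
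$$
|\chi_Ku-z|\le C\varepsilon_j^2\,2^{(d/2-2p)(j-k)}\|v\|\le C\varepsilon_k^2\,2^{-(j-k)}\|v\| .
$$
Since $\Pi_{j+1}z\in V_j$,
$$
|(I-\Pi_j)\chi_Ku|\le|(I-\Pi_{j+1})\chi_Ku|+|\chi_Ku-z| .
$$
Summing over $j$ and using $\Pi_J=I$ gives $\|(I-\Pi_k)\chi_KF\|\le C\varepsilon_k^2$.

For $K\sim K'$, the block $\chi_K(F-[F]_k)\chi_{K'}^*$ equals
$$
(I-\Pi_k)\chi_KF\chi_{K'}^*+\Pi_k\chi_K\big((I-\Pi_k)\chi_{K'}F\big)^*,
$$
and so has norm at most $C\varepsilon_k^2$. Every other block equals $\chi_KF\chi_{K'}^*$. By (4.9) and Lemma 2.1, its norm is at most $C\exp\big(-c\sqrt{2^k\operatorname{dist}(K,K')}\big)$.

The norms $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent, so the block Schur test applies. Since $\varepsilon_k=2^{-L_k}$, it gives
$$
\|F-[F]_k\|\le C\varepsilon_k^2L_k^{3d}+Ce^{-cL_k^{3/2}}\le C\varepsilon_k .\qquad∎
$$

Put $\psi_k=g_k-g_{k-1}$ for $k\ge1$, and $\psi_0(\lambda)=g(\lambda)-g(2\lambda/\alpha)$. Then $\sum_{k=0}^J\psi_k=1$ on the spectrum of $A$. For a symbol $f$, define $B_f$ by (3.2) with
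$$
f_k=f\psi_k,\qquad G_k=[g_k(A)]_k,\qquad R_k=[f_k(A)]_k. \tag{5.2}
$$
Only the smoothers $R_k$ depend on $f$.

**Theorem 5.1.** *In the setting of Section 2, let $m\ge1$ be an integer, $\Lambda\ge1$ and $0<\varepsilon\le1/2$. Take $\delta=c\varepsilon$ with $c$ sufficiently small. For every $(m,\Lambda)$-symbol $f$ with weight $w$, the operator $B_f$ is symmetric and satisfies*
$$
\big|\big((B_f-f(A))u,v\big)\big|\le\varepsilon\,w(\lambda_J)\,\|\hat A^mu\|\,\|\hat A^mv\|,\qquad u,v\in V_h. \tag{5.3}
$$
*It can be stored and applied at cost at most $CN\log^{9d}(1/\varepsilon)$.*

*Proof.* By (2.1), the functions $t\mapsto f_k(\lambda_kt)/w(\lambda_k)$, extended by zero to $t\le0$, lie in a common class $\mathcal G(\Lambda')$. For $k\ge2$, $\psi_k$ vanishes below $\lambda_{k-1}$, while $g_{k-2}$ vanishes above $2\lambda_{k-2}$. Hence (A.1) holds. Lemma 5.1 gives (A.2), with a constant independent of $\delta$. Theorem 3.1 now yields (5.3). The cost bound is proved in Section 6.1. ∎

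**Corollary 5.1.** *If $\Lambda$ is large enough, depending only on $m$, the following hold on the same hierarchy.*

*(a) Let $S=\sum_ic_iA^{s_i}$ be a finite sum with $c_i>0$ and $|s_i|\le m$. For $f(\lambda)=(\sum_ic_i\lambda^{s_i})^{-1}$,*
$$
(1-\varepsilon)S^{-1}\le B_f\le(1+\varepsilon)S^{-1}.
$$

*(b) Let $B^s=B_f$ with $f(\lambda)=\lambda^{-s}$ and $|s|\le m$. For $|t|,|t'|\le2m$,*
$$
\|(B^s-A^{-s})u\|_{t,h}\le\varepsilon\,\lambda_J^{(t-t')/2-s}\,\|u\|_{t',h}.
$$
*In particular, for $|\beta|\le m$,*
$$
(1-\varepsilon)\|u\|_{\beta-s,h}\le\|B^su\|_{\beta+s,h}\le(1+\varepsilon)\|u\|_{\beta-s,h}.
$$

*(c) For every $t>0$ and $f(\lambda)=e^{-t\lambda}$, we have $\|B_f-e^{-tA}\|\le\varepsilon(1+t\lambda_J)^{-m}$.*

*Proof.* (a) Take $w=f$. There is $c_m>0$ such that $|(z/\lambda)^s-1|\le1/2$ for all complex $z$ with $|z-\lambda|\le c_m\lambda$ and all $|s|\le m$. On this disc $|f(z)|\le2f(\lambda)$, so Cauchy's estimates give (2.1). Now apply (5.3) with $v=u$, and use $w(\lambda_J)\hat A^{2m}\le w(A)$.

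(b) By (5.3), $B^s-A^{-s}=\hat A^mE\hat A^m$ with $\|E\|\le\varepsilon\lambda_J^{-s}$. The operators $\hat A^{m+t/2}$ and $\hat A^{m-t'/2}$ are contractions, which proves the first estimate. For the second, take $t=\beta+s$ and $t'=\beta-s$.

(c) We have $|\lambda^if^{(i)}(\lambda)|\le2^ii!\,e^{-t\lambda/2}$. Thus (2.1) holds with $w(\lambda)=(1+t\lambda)^{-m}$, uniformly in $t$. Apply (5.3) and $\|\hat A\|\le1$. ∎

*Remark 1.* Part (b) allows the preconditioners to be multiplied. For example, let $-1\le s\le0$ and $\sigma=(1+s)/2$. Taking $\beta=1-\sigma$ gives
$$
(1-\varepsilon)^2A^{-s}\le B^{\sigma}AB^{\sigma}\le(1+\varepsilon)^2A^{-s}.
$$
This is the product proposed in [5, Section 5], with the present operators as factors.

*Remark 2.* If only spectral equivalence is needed, one set of smoothers serves all weights $w$ of order $m$. Apply Theorem 3.1 with $f_k=w(\lambda_k)\psi_k$ and $R_k=w(\lambda_k)[\psi_k(A)]_k$. Since $\sum_kf_k\simeq w$ on the spectrum, the result is spectrally equivalent to $w(A)$ for a small fixed $\delta$. A change of exponents or physical parameters then changes only $J+1$ scalars.

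## 6. Implementational concerns

As in [5], we distinguish the *primal* vector of a function, which contains its coefficients in a basis, from its *dual* vector, which contains its inner products with that basis. Let $\mathsf A$ and $\mathsf M$ be the stiffness matrix and the consistent mass matrix of $V_h$. Preconditioners and smoothers are represented by matrices that take dual vectors to primal vectors.

### 6.1. Application

Let the columns of $\mathsf U_K$ be orthonormal nodal vectors spanning $V_K$. Together they give a basis of $V_k$. If $\mathsf F$ represents $F$ on $V_h$, then $[F]_k$ is represented on $V_k$ by the blocks
$$
\mathsf U_K^\top\mathsf F\,\mathsf U_{K'},\qquad K\sim K'. \tag{6.1}
$$
Denote the matrices obtained from (5.2) by $\mathsf G_k$ and $\mathsf R_k$. Let $\mathsf M_k$ be the mass matrix of $V_k$, and $\mathsf I_k$ the matrix of the inclusion $V_k\subset V_{k+1}$.

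The matrices $\mathsf G_k$, $\mathsf R_k$ and $\mathsf M_k$ have at most $CL_k^{3d}$ blocks in each block row. The matrix $\mathsf I_k$ couples a cube only to its children. A block for $K,K'$ has at most $(\dim V_K)^2+(\dim V_{K'})^2$ entries. By (5.1) and Theorem 4.1,
$$
\sum_{K\in\mathcal D_k}(\dim V_K)^2\le C\,2^{kd}L_k^{6d}.
$$
This also holds for $k=J$, where each cube contains boundedly many nodes. The total number of entries is therefore at most
$$
C\sum_{k=0}^J2^{kd}L_k^{9d}\le CN\sum_{j\ge0}2^{-jd}\big(\log_2(1/\delta)+\mu j\big)^{9d}\le CN\log^{9d}(1/\varepsilon). \tag{6.2}
$$

Given the dual vector $\mathsf r_J$ of $u$, first compute $\mathsf r_k=\mathsf I_k^\top\mathsf r_{k+1}$ for $k=J-1,\dots,0$. Then, for $k=0,\dots,J$, compute
$$
\begin{aligned}
\mathsf y_k&=\mathsf I_{k-1}\mathsf y_{k-1}+\mathsf G_k\big(\mathsf r_k-\mathsf M_k\mathsf I_{k-1}\mathsf y_{k-1}\big),\\
\mathsf z_k&=\mathsf r_k-\mathsf M_k\mathsf I_{k-1}\mathsf I_{k-2}\mathsf y_{k-2},
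\end{aligned}
$$
omitting terms with a negative index. By induction, $\mathsf y_k$ is the primal vector of $u-Z_ku\in V_k$. Hence $\mathsf z_k$ contains the inner products of $Z_{k-2}u$ with the basis of $V_k$.

Let $\mathsf Z$ be the map $\mathsf r_J\mapsto(\mathsf z_0,\dots,\mathsf z_J)$. The matrix of $B_f$ is
$$
\mathsf B_f=\mathsf Z^\top\operatorname{diag}(\mathsf R_0,\dots,\mathsf R_J)\,\mathsf Z .
$$
To apply $\mathsf Z^\top$, perform the transposed steps in reverse order. Each stored matrix is used a bounded number of times, so (6.2) also bounds the work. This completes the proof of Theorem 5.1.

### 6.2. Setup

The local spaces can be obtained from smoothed random test vectors, as in adaptive aggregation [12] and randomized range finding [19]. The smoothers can be obtained by probing, as in [20]. We count real arithmetic operations, Gaussian samples and evaluations of $f$ at unit cost. A dense $a\times b$ singular value decomposition is counted as $O(ab\min(a,b))$ operations.

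We use two published results.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [16, Theorem II.13].
- A symmetric positive definite, diagonally dominant system with $O(N)$ nonzero entries can be solved to relative energy error $\zeta$ in expected time $O(N\log^CN\log(1/\zeta))$ [28].

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, a randomized algorithm with expected cost at most $CN\log^C(N/\varepsilon)$ constructs, with probability at least $1-1/N$, an operator $B_f$ with all the properties stated there.*

*Proof.* Call a cost *nearly linear* if it obeys the stated bound. Call an error *negligible* if it can be made smaller than any fixed power of $\varepsilon/N$ at nearly linear cost. All tolerances $\varepsilon_k^2$ are bounded below by such a power.

*Functions of $A$.* The matrices $\mathsf M$ and $\mathsf A$ are uniformly spectrally equivalent to $h^d\mathsf I$ and $h^{d-2}\mathsf L+h^d\mathsf I$, respectively. Here $\mathsf L$ is the Laplacian of the graph joining the nodes of each element, with Dirichlet rows and columns removed. Preconditioned Richardson iteration and [28] therefore solve systems with $\mathsf M$, $\mathsf A$ and $\mathsf M+4^{-k}\mathsf A$ with negligible error.

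The Gevrey function $\tilde\phi$ in Lemma 2.1 is approximated on $[0,1]$ to accuracy $\zeta$ by its Chebyshev interpolant of degree $C\log^2(1/\zeta)$. Errors in the Chebyshev recurrence grow at most polynomially with the degree. Thus $A^{-p}$ and $\phi(A/\lambda_k)$, $\phi\in\mathcal G(\Lambda')$, can be applied with negligible error.

*Local spaces.* Fix $k<J$ and put $\tau=\varepsilon_k^2$. Let $\mathsf X$ be the matrix of $X_K$ in nodal coordinates. By Theorem 4.1, it is within $c\tau/N$ of a matrix $\mathsf X_1$ of rank at most $n_*=C\log^{3d}(N/\varepsilon)$.

Draw one $N\times\nu$ Gaussian matrix $\Xi$ for the whole level, with $\nu$ a large multiple of $n_*$. Except with probability $4e^{-c\nu}$, the map $\nu^{-1/2}\Xi^\top$ has norm at most $C\sqrt N$ and changes lengths on the row space of $\mathsf X_1$ by a factor in $[1/2,2]$. The matrix $\mathsf Y=\nu^{-1/2}\mathsf X\Xi$, computed with negligible error, then satisfies
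$$
\tfrac12|\mathsf X^\top z|-\tfrac\tau8|z|\le|\mathsf Y^\top z|\le2|\mathsf X^\top z|+\tfrac\tau8|z|\qquad\text{for all }z .
$$
Let $W_K$ be spanned by the left singular vectors of $\mathsf Y$ with singular value above $\tau/4$. The first inequality gives the approximation property in (5.1), and the second gives the dimension bound. A union bound over the $O(N)$ cubes on all levels gives the stated probability.

All matrices $\mathsf Y$ on one level are restrictions of the same $\nu$ global vectors. Their computation and decomposition thus have nearly linear cost. Each level has at most $Cn_*$ basis vectors per cube, and different cubes have disjoint node sets. The matrices $\mathsf U_K$, $\mathsf I_k$ and $\mathsf M_k$ are therefore also obtained at nearly linear cost.

*Smoothers.* Let $F$ be $g_k(A)$ or $f_k(A)/w(\lambda_k)$. Let $L\ge4L_k^3$ be a large multiple of $\log^3(N/\varepsilon)$. Color $\mathcal D_k$ with $CL^d$ colors so that cubes of equal color are at least $L2^{-k}$ apart.

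For each color and each index $i$, apply $\mathsf F$ to the sum of the $i$th columns of the matrices $\mathsf U_{K'}$ of that color, treating missing columns as zero. Multiplication by $\mathsf U_K^\top$ gives the $i$th column of the block (6.1) for each $K\sim K'$. By Lemma 2.1, the other cubes of that color contribute a negligible error.

After symmetrization, the computed matrices still satisfy (A.2) and have the same sparsity pattern. The proof of Theorem 5.1 applies to them unchanged. ∎
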